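# A Short Proof of the Exact Robust Intervals for the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter (2009) found the exact lower and upper values of every estimator $\sum_i f(u_i)$ with concave $f$ under the Imprecise Dirichlet Model. We obtain both from a single comparison of chord slopes. The minimum and the maximum each reduce to checking the order of the endpoints of two intervals. The proof starts from the definition of concavity and uses no derivatives, multipliers, local optima, extreme points or majorization theory. We also give short, complete proofs of Hutter's companion theorems on the expected entropy and on approximate intervals.

**Contents.** 1 Introduction · 2 The Model and Its Robust Intervals · 3 Exact Intervals for Concave Estimators · 4 Approximate Intervals for Smooth Estimators · 5 Conclusions · A The Expected Entropy and the $\psi$ Function · B Symbols

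**Keywords.** Imprecise Dirichlet Model; robust intervals; concave estimators; chord slopes; entropy.

## 1 Introduction

Walley's Imprecise Dirichlet Model (IDM) [Wal96] describes ignorance about the chances of $d$ outcomes by a family of Dirichlet priors. An estimator then has a range of values, called its robust interval. The central exact result on these intervals is Theorem 1 of Hutter [Hut09], first published in [Hut03]. It concerns sums $\sum_i f(u_i)$, where $f$ is concave and the $u_i$ are the posterior mean chances. Such a sum is smallest when all prior weight goes to a most frequent outcome. It is largest when the prior weight lifts the rarest outcomes to a common level, which is given in closed form. This note gives a simpler proof of that theorem.

Hutter constructs the two candidates by greedy procedures and then analyzes local minima and local maxima by perturbation. The strict inequalities in that argument presuppose strict concavity, and the formula for the level is partly left to the reader. The maximizer is also known as the water-filling solution. For the Shannon entropy it is derived from the Karush–Kuhn–Tucker conditions in [VDP26, Prop. 6]. For general $f$, an exchange criterion for optimality reduces it to the quadratic case [SGH20], which is projection onto a simplex [WC13]. These convex methods do not give the minimum, which is a non-convex problem. Both ends can be reached by sorting coordinates, proving majorization relations, and applying the Hardy–Littlewood–Pólya–Karamata inequality [MOA11]. See [HOS17, HD17] for the majorization approach on total variation balls.

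Our ingredients are classical. Monotonicity of chord slopes appears in the form we need in [HD19, Prop. B.1], for example. Writing a difference of sums in terms of chord slopes is the first step of the usual proof of Karamata's inequality [Fuc47]. Lemma 1 below is a many-coordinate form of the Pigou–Dalton transfer principle [MOA11]. Our contribution is the observation that for the IDM this first step already settles both extrema, with the coordinates compared in their given order.

Section 2 fixes notation. Section 3 contains the proof and its application to the entropy. Section 4 treats Hutter's approximate intervals. Section 5 compares the proof with the alternatives. The appendices contain the entropy computation and a list of symbols.

## 2 The Model and Its Robust Intervals

We recall the part of the setup of [Hut09] that is needed here.

**The set of posteriors.** Outcome $i\in\{1,\dots,d\}$ has unknown chance $\pi_i$ and observed count $n_i\ge0$. Write $x_+:=\sum_i x_i$ for any vector $\boldsymbol x$, put $n:=n_+$, and fix $s>0$. The IDM has one posterior, proportional to $\prod_i\pi_i^{n_i+st_i-1}$, for each $\boldsymbol t$ in the simplex $\Delta:=\{\boldsymbol t: t_i\ge0,\ t_+=1\}$. Boundary cases are understood as limits. The posterior mean of $\pi_i$ is

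$$u_i=u_i^0+\sigma t_i,\qquad\text{where}\quad u_i^0:=\frac{n_i}{n+s},\quad \sigma:=\frac{s}{n+s}=1-u^0_+ .$$

**The problem.** As $\boldsymbol t$ ranges over $\Delta$, the vector $\boldsymbol u$ ranges over $\Delta':=\{\boldsymbol u: u_i\ge u_i^0,\ u_+=1\}$. In particular

$$u_i^0\le u_i\le u_i^0+\sigma. \tag{1}$$

For an estimator $F$ we seek $\underline F:=\min_{\Delta'}F$ and $\overline F:=\max_{\Delta'}F$.

## 3 Exact Intervals for Concave Estimators

Throughout this section we make the standing assumption of [Hut09, Eq. (2)]:

$$F(\boldsymbol u)=\sum_{i=1}^d f(u_i),\qquad f:[0,1]\to\mathbb R\ \text{concave}. \tag{2}$$

The function $f$ need not be strictly concave, differentiable, or continuous at $0$ and $1$.

**The idea.** In passing from one probability vector to another, some coordinates rise and others fall by the same total amount. Each sweeps out an interval. A concave function has its larger slopes on the left. So $F$ cannot decrease if the rising intervals start and end no later than the falling ones.

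**Chord slopes.** For $a<b$ let $S[a,b]:=\frac{f(b)-f(a)}{b-a}$. For $a<b<c$, each of the inequalities $S[a,b]\ge S[a,c]\ge S[b,c]$ is a rearrangement of the concavity condition $(c-a)f(b)\ge(c-b)f(a)+(b-a)f(c)$. Hence for two intervals of positive length, which may overlap,

$$a\le a'\ \text{ and }\ b\le b'\quad\Longrightarrow\quad S[a,b]\ge S[a,b']\ge S[a',b']. \tag{3}$$

**Lemma 1 (Comparison).** *Let $\boldsymbol x,\boldsymbol y\in[0,1]^d$ with $x_+=y_+$. Say that $i$ rises if $x_i<y_i$, and that $k$ falls if $y_k<x_k$. If*

$$x_i\le y_k\quad\text{and}\quad y_i\le x_k\qquad\text{whenever $i$ rises and $k$ falls,} \tag{4}$$

*then $F(\boldsymbol x)\le F(\boldsymbol y)$.*

**Proof.** We have

$$F(\boldsymbol y)-F(\boldsymbol x)=\sum_{i\text{ rises}}(y_i-x_i)\,S[x_i,y_i]\;-\sum_{k\text{ falls}}(x_k-y_k)\,S[y_k,x_k].$$

The weights in the two sums are positive and have equal totals, since $x_+=y_+$. By (3) and (4), every slope in the first sum is at least every slope in the second. ∎

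**The two candidates.** Choose any $j$ with $n_j=\max_i n_i$, and order the counts as $n_{i_1}\le\dots\le n_{i_d}$. Define $\boldsymbol v$ and $\boldsymbol w$ by

$$v_j:=u_j^0+\sigma,\qquad v_i:=u_i^0\quad(i\ne j), \tag{5}$$

$$w_i:=\max\{u_i^0,\tilde u\},\qquad \tilde u:=\min_{1\le m\le d}\frac{s+\sum_{k\le m}n_{i_k}}{m(n+s)}. \tag{6}$$

These are the points called $\boldsymbol u^{\underline F}$ and $\boldsymbol u^{\overline F}$ in [Hut09].

**Theorem 2 (Exact extrema; Theorem 1 of [Hut09]).** *The points $\boldsymbol v$ and $\boldsymbol w$ lie in $\Delta'$, and every $F$ of the form (2) satisfies*

$$F(\boldsymbol v)\le F(\boldsymbol u)\le F(\boldsymbol w)\qquad\text{for all }\boldsymbol u\in\Delta'.$$

**Proof.** *Membership.* Clearly $\boldsymbol v\in\Delta'$. Definition (6) says that $\sum_{k\le m}(\tilde u-u^0_{i_k})\le\sigma$ for all $m$, with equality for some $m$. The terms are non-increasing in $k$, so the largest partial sum, $\sigma>0$, is the sum of the positive terms. That is, $\sum_i(w_i-u_i^0)=\sigma$, so $\boldsymbol w\in\Delta'$.

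*Minimum.* Take $(\boldsymbol x,\boldsymbol y)=(\boldsymbol v,\boldsymbol u)$ in Lemma 1. By (1), only $j$ can fall and only $i\ne j$ can rise. Condition (4) holds because

$$v_i=u_i^0\le u_j^0\le u_j\qquad\text{and}\qquad u_i\le u_i^0+\sigma\le v_j. \tag{7}$$

*Maximum.* Take $(\boldsymbol x,\boldsymbol y)=(\boldsymbol u,\boldsymbol w)$. If $i$ rises, then $w_i>u_i\ge u_i^0$, so $w_i=\tilde u$. Condition (4) holds because, for falling $k$,

$$u_i<w_i=\tilde u\le w_k<u_k. \tag{8}$$

∎

**Uniqueness.** The same lines identify all extremal points when $f$ is strictly concave. In that case (3) gives $S[a,b]>S[a',b']$ unless the two intervals coincide. So equality in Lemma 1 with $\boldsymbol x\ne\boldsymbol y$ forces every rising interval to equal every falling one. This is impossible in (8), so $\boldsymbol w$ is the only maximizer. In (7) it forces $u_i^0=u_j^0$ and $u_i=u_i^0+\sigma$. Thus the minimizers are exactly the points (5), one for each most frequent outcome.

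**The hypothesis.** The wording of Theorem 1 in [Hut09] calls $F$ concave. This has to be read together with the standing assumption (2), since concavity on $\Delta'$ alone is insufficient. For counts $(3,6)$, $s=1$ and $f(x)=\max\{x-\frac12,0\}$, the function $F=u_2-\frac12$ is affine on $\Delta'$ and has its unique *maximum* at $\boldsymbol v$.

**Theorem 3 (Expected entropy; Theorem 2 of [Hut09]).** *Let $N:=n+s$ and $\psi:=\Gamma'/\Gamma$. The posterior mean of $-\sum_i\pi_i\log\pi_i$ is*

$$H(\boldsymbol u)=\sum_i h(u_i),\qquad h(u):=u\,[\psi(N+1)-\psi(Nu+1)]. \tag{9}$$

*If $N$ and $Nu$ are integers, then $h(u)=u\sum_{k=Nu+1}^{N}k^{-1}$. The extrema of $H$ on $\Delta'$ are $\underline H=H(\boldsymbol v)$ and $\overline H=H(\boldsymbol w)$.*

**Proof.** Appendix A derives both formulas and shows that $h$ is concave. Now apply Theorem 2. ∎

**Example 4 (The swept intervals).** Take counts $(1,2,3)$ and $s=2$, and measure coordinates in units of $\frac1{16}$. Then $\boldsymbol u^0=(2,4,6)$, $\sigma=4$ and $\tilde u=\min\{6,5,\frac{16}{3}\}=5$. Consider

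$$\boldsymbol v=(2,4,10)\ \longrightarrow\ \boldsymbol u=(3,7,6)\ \longrightarrow\ \boldsymbol w=(5,5,6).$$

In the second step, the level $\tilde u$ separates the rising interval $[3,5]$ from the falling interval $[5,7]$. In the first step, the rising intervals are $[2,3]$ and $[4,7]$, and the falling interval is $[6,10]$. No level separates them, yet (4) holds. Allowing such overlaps is what lets one lemma cover both extrema. ◇

## 4 Approximate Intervals for Smooth Estimators

For estimators not of the form (2), Hutter locates $\underline F$ and $\overline F$ up to $O(\sigma^2)$. We include this second basic result of [Hut09] for completeness. The expansion around $\boldsymbol u^0$ is Hutter's. We only shorten the error accounting and make the constant explicit.

Let $F$ be differentiable on $\Delta'_e:=\{\boldsymbol u:u_i\ge u_i^0,\ u_+\le1\}$. Assume that, in the Euclidean norm,

$$|\partial_iF(\boldsymbol u)-\partial_iF(\boldsymbol u')|\le c\,|\boldsymbol u-\boldsymbol u'|\qquad\text{for all $i$ and all }\boldsymbol u,\boldsymbol u'\in\Delta'_e. \tag{10}$$

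Put $F_0:=F(\boldsymbol u^0)$, $L_i:=\sigma\min_{\Delta'_e}\partial_iF$ and $U_i:=\sigma\max_{\Delta'_e}\partial_iF$. Let $\boldsymbol e_i$ be the $i$th unit vector.

**Theorem 5 (Approximate extrema; Theorem 4 of [Hut09]).** *Let $p$ maximize $U_i$ and let $q$ minimize $L_i$. Then*

$$F(\boldsymbol u^0+\sigma\boldsymbol e_p)\le\overline F\le F_0+U_p,\qquad F_0+L_q\le\underline F\le F(\boldsymbol u^0+\sigma\boldsymbol e_q),$$

*and in each chain the outer terms differ by at most $\sqrt2\,c\,\sigma^2$.*

**Proof.** For $\boldsymbol t\in\Delta$, the mean value theorem on the segment from $\boldsymbol u^0$ to $\boldsymbol u^0+\sigma\boldsymbol t$ gives

$$L_q\le\sum_i t_iL_i\le F(\boldsymbol u^0+\sigma\boldsymbol t)-F_0\le\sum_i t_iU_i\le U_p .$$

Both chains follow. Taking $\boldsymbol t=\boldsymbol e_i$ for $i=p$ and $i=q$ shows that the respective chain lies in $[F_0+L_i,\,F_0+U_i]$. Since $\Delta'_e$ has diameter at most $\sqrt2\,\sigma$, condition (10) gives $U_i-L_i\le\sqrt2\,c\,\sigma^2$. ∎

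## 5 Conclusions

Both ends of the exact robust interval follow from the identity in Lemma 1 and the endpoint checks (7) and (8). The savings over the other routes are as follows.

- **The original proof.** An arbitrary point is compared directly with the answer. This removes the greedy constructions, the need to know that extrema exist, the classification of local extrema, and the comparison of corners. Non-strict concavity needs no limiting argument, and the formula for $\tilde u$ is proved.
- **Convex optimization.** The shortest alternative we know uses a multiplier or supporting line at $\tilde u$ for the maximum. For the minimum it reduces to corners by Jensen's inequality and then compares increments of $f$. These are short arguments too, but there are two of them, and the formula for $\tilde u$ still has to be checked. Lemma 1 replaces both and needs no existence statement for a multiplier.
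- **Majorization.** The competing vector $\boldsymbol u$ is never sorted, its partial sums are never estimated, and Karamata's inequality is neither proved nor cited.

## A The Expected Entropy and the $\psi$ Function

Formula (9) is known [WW95], and we recall its derivation. For $0<u_i<1$, the chance $\pi_i$ has a Beta$(Nu_i,\,N-Nu_i)$ distribution, so

$$E[\pi_i^r]=\frac{\Gamma(Nu_i+r)\,\Gamma(N)}{\Gamma(Nu_i)\,\Gamma(N+r)}.$$

We may differentiate under the expectation at $r=1$, because $x^r\log x$ is uniformly bounded for $0<x\le1$ and $r\ge\frac12$. This gives $E[-\pi_i\log\pi_i]=h(u_i)$. For $u_i\in\{0,1\}$ both sides vanish. Summing over $i$ proves (9).

For $z\ge0$ one has $\psi(z+1)=-\gamma+\sum_{k\ge1}\bigl(\frac1k-\frac1{k+z}\bigr)$, where $\gamma$ is Euler's constant [AS74, 6.3.16]. Therefore

$$h(u)=\sum_{k\ge1}\Bigl(\frac{u}{k+Nu}-\frac{u}{k+N}\Bigr).$$

Each summand is concave in $u$, since $\frac{u}{k+Nu}=\frac1N\bigl(1-\frac{k}{k+Nu}\bigr)$. Hence $h$ is concave. If $N$ and $Nu$ are integers, the series telescopes to the finite sum in Theorem 3.

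## B Symbols

| Symbol | Meaning |
|---|---|
| $n_i,\ n,\ s,\ N$ | counts, sample size, prior weight, $n+s$ |
| $x_+$ | sum of the coordinates of $\boldsymbol x$ |
| $u_i^0,\ \sigma$ | lower bound $n_i/N$, free mass $s/N$ |
| $\Delta,\ \Delta',\ \Delta'_e$ | range of $\boldsymbol t$, range of $\boldsymbol u$, its extension to $u_+\le1$ |
| $\underline F,\ \overline F$ | minimum and maximum of $F$ on $\Delta'$ |
| $\boldsymbol v,\ \boldsymbol w,\ \tilde u$ | minimizer, maximizer, common level |
| $S[a,b]$ | slope of the chord of $f$ over $[a,b]$ |
| $L_i,\ U_i$ | the bounds $F_{iR}^{lb},\ F_{iR}^{ub}$ of [Hut09] |
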